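# Multiple Access Channels with Encoders That Confer after Seeing a Common State

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the two-user discrete memoryless Multiple Access Channel (MAC) with conferencing encoders, where both encoders know the same state and the decoder does not. A conference may ignore the state (blind) or depend on it (aware). Although neither encoder can tell the other anything about the state, the two models are shown to differ. To each function $f$ on a finite set $[d]\times[d]$ we attach a channel with $k$ states, and we determine the total conferencing rate needed for the full-cooperation sum rate. For blind conferences it is $k$ times a Wyner-type common information. For aware conferences, with non-causal state and $k\ge 70d^2\log_2 d$, it is exactly the information complexity of $f$ under uniform inputs. This gives a fixed channel on which no finite number of rounds suffices, whereas one round is optimal without state. For every channel with non-causal state, an aware link adds at most its own capacity to its sender's rate. With causal state, there are channels on which a one-bit link adds almost two bits.**

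## I. INTRODUCTION

The MAC with conferencing encoders (MACCE) is due to Willems [2]. Its two encoders may talk for any number of rounds over links of capacities $C_{12}$ and $C_{21}$. Willems found the capacity region and showed that one round achieves it: each encoder simply discloses a part of its message. For compound channels, the link capacities needed for full cooperation were determined in [3]. A second round is known to help when there are three or more users [4], and the effect of rounds in a linear interference network was studied in [5].

Channels with causal and non-causal Channel State Information (CSI) at the encoder go back to [6] and [7]. Conferences that depend on the state were treated in [8], and cooperation through a third node in [9]. In both works the decoder knows the state. Khosravi-Farsani and Marvasti [1] considered a MACCE whose decoder has no CSI and whose encoders have the same CSI. Since the encoders then differ only in their messages, the conferencing functions of [1] do not take the state as an argument. That paper gives achievable regions. For its Gaussian example, it also identifies a link capacity beyond which the region stops growing.

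We ask whether anything is lost by hiding the common state from the conference. The loss can be an arbitrarily large factor in conferencing rate, because the state can decide *which* information about the messages is worth exchanging. Moreover, Willems' one-round theorem fails once the conference sees the state. For a family of channels with non-causal CSI and sufficiently many states, we prove that the conferencing rate needed for full cooperation equals the information complexity of a function. This is the quantity that governs interactive function computation [10]–[13].

For the AND function it is known that unboundedly many messages are needed [11], [13]. That fact does not transfer directly to a MAC. Encoders are free to choose how messages map to inputs, and without state this freedom removes all need for interaction. Our main contribution is a converse showing that, on these channels, the freedom is worth nothing. To our knowledge, no earlier example shows that rounds matter for two conferencing encoders with identical CSI.

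We also prove that with non-causal CSI an aware link never adds more than its capacity, and that this bound fails with causal CSI. None of these results contradicts a theorem of [1], whose model excludes aware conferences.

Section II defines the models. Section III-A treats general channels, Section III-B determines the full-cooperation thresholds, and Section IV concludes.

## II. CHANNEL MODELS AND DEFINITIONS

Logarithms are to base 2, $h(\cdot)$ is the binary entropy function, $[k]=\{1,\dots,k\}$, and $x^+=\max\{x,0\}$. All alphabets are finite.

*Definition:* A MAC with common CSI consists of a memoryless transition law $\mathbb P(y|x_1,x_2,s)$ and an i.i.d. state sequence $S^n$. The messages $W_1,W_2$ have rates $R_1,R_2$. They are uniform, and $W_1,W_2,S^n$ are independent. The decoder estimates $W=(W_1,W_2)$ from $Y^n$ alone. As in [1], encoders are deterministic, and a capacity region is the closure of the set of rate pairs achievable with vanishing average error probability.

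*A) Blind conferences:* This is the model of [1]. In each of $L$ rounds, each encoder sends a symbol that depends on its message and on the symbols received in earlier rounds. The logarithms of the alphabet sizes add up to at most $nC_{12}$ for encoder 1 and $nC_{21}$ for encoder 2. Let $T$ be the transcript. The input $X_{i,t}$ is a function of $(W_i,T,S^n)$ for non-causal CSI, and of $(W_i,T,S^t)$ for causal CSI.

*B) Aware conferences:* The alphabet constraints are unchanged. For non-causal CSI, the conference symbols may also depend on $S^n$. For causal CSI, the rounds are distributed over the block by a fixed schedule. Those held just before time $t$ may depend on $S^t$, and $X_{i,t}$ is a function of $W_i$, $S^t$ and the transcript so far.

We often use the *rectangle property*: for a fixed state sequence, the message pairs that produce a given transcript, or a given initial part of one, form a product set.

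*C) Function channels:* Fix $d\ge2$, $k\ge1$ and $f:[d]\times[d]\to\mathcal Z$. The state is uniform on $[k]$, and the inputs are

$$X_1=(A(1),\dots,A(k),Z_1),\qquad X_2=(B(1),\dots,B(k),Z_2),$$

with $A(j),B(j)\in[d]$ and $Z_1,Z_2\in\mathcal Z$. The output is

$$Y=\begin{cases}\big(A(j),B(j)\big)_{j\in[k]},&\text{if } Z_1=Z_2=f\big(A(S),B(S)\big),\\ \text{uniform on }([d]^2)^k,&\text{otherwise.}\end{cases}\tag{1}$$

The second case is called a *failure*. The device of a MAC that is noiseless exactly when its inputs win a game is taken from [14].

Put $\kappa=2\log d$ and $K=k\kappa$. The sum rate cannot exceed $K$, and fully cooperating encoders achieve $K$. A *threshold* is the infimum of $C_{12}+C_{21}$ over the links for which the sum capacity equals $K$. We use three thresholds:

- $\tau^{\rm b}$, for blind conferences;
- $\tau_L$, for aware conferences with non-causal CSI and at most $L$ rounds;
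- $\tau$, for aware conferences with non-causal CSI and any number of rounds, which may grow with $n$.

*D) Two measures of $f$:* Let $(A,B)$ be uniform on $[d]^2$. The first measure is a variant of Wyner's common information [15]:

$$\mathrm{CI}(f)=\min\{I(U;A,B):\ A-U-B,\ \ H(f(A,B)|U)=0\}.\tag{2}$$

An *$L$-message protocol* generates $T=(M_1,\dots,M_L)$, where $M_l$ is a randomized function of $(A,M^{l-1})$ for odd $l$, and of $(B,M^{l-1})$ for even $l$. It *computes* $f$ if $T$ determines $f(a,b)$ for every input pair. The second measure is the information complexity:

$$\mathrm{IC}_L(f)=\inf I(T;A,B),\qquad \mathrm{IC}(f)=\inf_L\mathrm{IC}_L(f).\tag{3}$$

The first infimum is over the $L$-message protocols that compute $f$, and it is $+\infty$ if there are none.

We use the following theorem of Ma and Ishwar ([10]; see [11, Fact 1]). Let two terminals hold independent uniform sequences $A^n$ and $B^n$. The least sum rate of $L$ alternating messages that lets both compute $(f(A_t,B_t))_{t\le n}$, with vanishing block error probability, is $\mathrm{IC}_L(f)$. When finite, the infimum defining $\mathrm{IC}_L(f)$ is attained.

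## III. MAIN RESULTS

***III-A) General channels:***

We first ask how much an aware link can be worth.

***Theorem 1 (Value of an aware link):***

**I)** Consider any MAC with common non-causal CSI. If $(R_1,R_2)$ is in the capacity region with aware conferences, then

$$\big((R_1-C_{12})^+,\ (R_2-C_{21})^+\big)$$

is in the capacity region with no conference.

**II)** For every $\epsilon>0$ there are an integer $N$ and a MAC with common causal CSI having the following properties. With blind conferences, for all link capacities,

$$R_1\le\log N-2+\epsilon+C_{12}.\tag{4}$$

With an aware conference, $R_1=\log N$ is achievable at $C_{12}=1$, $C_{21}=0$.

***Remarks:***

1. Part I is the edge removal property [18] for these links. Its proof needs no formula for either capacity region.
2. Setting $C_{12}=0$ in (4) shows that a one-bit aware link can add $2-\epsilon$ bits. The two bits are the entropy of a geometric waiting time, an overhead familiar from one-shot channel simulation [19].

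***Proof of Theorem 1:***

*Part I)* We use a special case of [1, Theorem 1, Part I]. Let $U$ be independent of $S$, let $V_1,V_2$ be independent given $(U,S)$, and let $X_i$ be a function of $(V_i,U,S)$. Then the rates

$$H(V_i|S,U)-H(V_i|Y),\qquad i=1,2,\tag{5}$$

are achievable with no conference, provided both are non-negative.

Take a good aware code of length $n$ and regard $n$ channel uses as one. Let $U$ contain, for each $s^n$, an independent sample from the law of $T$ given $S^n=s^n$. The encoders use the sample indexed by the actual state as their transcript. Draw $V_i$ from the law of $W_i$ given $(S^n,T)$, independently for $i=1,2$, and encode it as that message.

By the rectangle property, $(V_1,V_2,S^n,T,Y^n)$ has the same law as $(W_1,W_2,S^n,T,Y^n)$. Hence $H(V_i|Y^n)=o(n)$ by Fano's inequality, and

$$H(V_1|S^n,U)=H(W_1|S^n,T)=H(W_1|W_2,S^n,T)\ge n(R_1-C_{12}).$$

The symmetric bound holds for user 2. So (5) proves the claim when $R_1>C_{12}$ and $R_2>C_{21}$.

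If $R_1\le C_{12}$, also place in $U$ one sample of $W_1$ for each value of $(S^n,T)$. Encoder 1 uses that sample, and $V_1$ is taken to be constant. The first rate in (5) becomes zero and the second is unchanged. The case $R_2\le C_{21}$ is handled in the same way.

*Part II)* Let $X_1,Y\in[N]$ and $X_2\in\{\pm1\}$. The state is a uniformly random function $S:[N]\to\{\pm1\}$. If $X_2=S(X_1)$ then $Y=X_1$, and otherwise $Y$ is uniform. With an aware link, encoder 1 sends its message uncoded and passes the bit $S_t(X_{1,t})$ to encoder 2. This achieves $\log N$.

For a blind code, put $U_t=(T,W_2,S^{t-1})$ and $V_t=(W_1,U_t)$. Then $S_t$ is independent of $V_t$, and

$$n(R_1-C_{12})\le I(W_1;Y^n|T,W_2)+o(n).$$

This mutual information is at most $\sum_t[\log N-H(Y_t|V_t)]$. It is also at most $I(W_1;Y^n|T,W_2,S^n)\le\sum_tH(Y_t|U_t)$. Including a uniform time index in $U$ and $V$ gives

$$R_1-C_{12}\le\min\{\log N-H(Y|V),\ H(Y|U)\}+o(1).\tag{6}$$

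We may therefore assume $H(Y|U)\ge\log N-3$. It remains to show that $H(Y|V)\ge2-\epsilon$.

Fix an integer $m$ and $\eta>0$. Given $U=u$, we have $X_2=b(S)$ for some $\pm1$-valued function $b$. Write $\hat b(I)=\mathbb E[b(S)\prod_{x\in I}S(x)]$. Call $x$ *exceptional* for $u$ if it belongs to a set $I$ with $|I|\le m$ and $|\hat b(I)|>\eta$. By Parseval's identity there are at most $m/\eta^2$ such points. If $\theta$ is the probability that $Y$ is exceptional, then

$$\log N-3\le H(Y|U)\le1+\theta\log(m/\eta^2)+(1-\theta)\log N .$$

Thus $\theta\le4/\log(N\eta^2/m)$ for large $N$.

Let $E$ be a set of $i\le m$ non-exceptional points. Expanding $\prod_{x\in E}(1-S(x)b(S))/2$ gives

$$\Pr\{S(x)\ne b(S)\ \text{for all }x\in E\}=2^{-i}\Big(1-\sum_{I\subseteq E,\ |I|\text{ odd}}\hat b(I)\Big)\ge2^{-i}-\eta .$$

On this event, $Y$ can fall in $E$ only as a uniform output. Hence, given $V=v$, any $i\le m$ output values have total probability at most $1-2^{-i}+\zeta_v$, where

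$$\zeta_v=\eta+m/N+\Pr\{Y\text{ is exceptional}\mid V=v\}.$$

If $\zeta_v\le\zeta\le2^{-m}$, the conditional law of $Y$ is therefore majorized by

$$\big(\tfrac12+\zeta,\ \tfrac14,\ \dots,\ 2^{-m},\ 2^{-m}-\zeta\big).$$

Its entropy is then at least that of this vector, which tends to $2-2^{1-m}$ as $\zeta\to0$. Choose $m$ large, then $\zeta$ small, then $\eta=\zeta/3$, and finally $N$ large. By Markov's inequality, $\Pr\{\zeta_V>\zeta\}$ is as small as we wish. So $H(Y|V)\ge2-\epsilon$, and (6) gives (4). ■

***III-B) Function channels:***

We now determine the price of full cooperation on the channel (1).

***Theorem 2 (Full-cooperation thresholds):*** Consider the function channel for $f:[d]\times[d]\to\mathcal Z$ with $k$ states.

**I)** For blind conferences, with causal or non-causal CSI and every $k\ge1$,

$$\tau^{\rm b}=k\,\mathrm{CI}(f).\tag{7}$$

**II)** For aware conferences with non-causal CSI, if $k\ge70\,d^2\log d$, then

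$$\tau=\mathrm{IC}(f),\qquad \mathrm{IC}_{L+6}(f)\le\tau_L\le\mathrm{IC}_L(f)\quad\text{for every }L\ge1 .\tag{8}$$

***Remarks:***

1. The identity $\tau=\mathrm{IC}(f)$ is exact at finite $k$. We have not optimized the constant 70.
2. For non-constant $f$ we have $\mathrm{CI}(f)\ge H(f(A,B))>0$, so $\tau^{\rm b}/\tau$ grows linearly in $k$. An unbounded ratio also occurs with causal CSI, because aware encoders can exchange $A(S)$ and $B(S)$ at total rate $\kappa$.

***Proof of Theorem 2:***

*Achievability.* For Part I we use [1, Theorem 3, Part II], which needs only causal CSI. Let $(U(j),A(j),B(j))$, $j\in[k]$, be independent copies of a minimizer in (2). Collect them into vectors $U$, $V_1$ and $V_2$. Let both encoders set $Z_i$ to the value of $f$ determined by $U(S)$. Then $Y=(V_1,V_2)$, and the cited region contains every pair satisfying

$$R_1\le H(V_1|U)+C_{12},\qquad R_2\le H(V_2|U)+C_{21},\qquad R_1+R_2\le K .$$

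The sum rate $K$ is reached when $C_{12}+C_{21}=k\,\mathrm{CI}(f)$.

For Part II, let the letters $A_t(j)$ and $B_t(j)$ be the uncoded messages. The pairs $(A_t(S_t),B_t(S_t))$ are i.i.d. and uniform. The encoders compute $f$ on them with a Ma–Ishwar code and send the results as $Z_1$ and $Z_2$. With probability tending to one, no failure occurs. Thus $\tau\le\tau_L\le\mathrm{IC}_L(f)$ for every $L$.

*Preparation for the converses.* Put $C=C_{12}+C_{21}$ and suppose that the sum capacity is $K$. Take a sequence of codes with $n\to\infty$, error probability tending to zero and sum rate tending to $K$. We allow non-causal CSI. Let

$$G=\big(A_t(j),B_t(j)\big)_{t\le n,\ j\le k}$$

be the transmitted *data word*, which is a function of $(W,S^n)$.

The first lemma runs the code $k$ times on one message pair. The runs have almost everywhere different states but the same data word.

*Lemma 1:* One can couple $W$ with state sequences $S^{(1)},\dots,S^{(k)}$ and permutations $\pi=(\pi_1,\dots,\pi_n)$ of $[k]$ so that the following hold. Write $\Omega=(\pi,S^{(1)},\dots,S^{(k)})$ and $\gamma=I(W;\Omega)$, and let $T_j$ be the transcript of the run on $(W,S^{(j)})$.

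(a) Each $(W,S^{(j)})$ has the law of $(W,S^n)$. All runs produce the same data word $G$, and the coupling is symmetric in $j$.

(b) $\gamma=o(n)$ and $H(G|\Omega)\ge nK-o(n)$.

(c) Let $G_j=\big(A_t(\pi_t(j)),B_t(\pi_t(j))\big)_{t\le n}$. From $(\Omega,T_j)$ one can guess $f$ on the $n$ pairs of $G_j$ with $o(n)$ expected errors.

(d) $I(W_1;W_2|\Omega,T_j)\le\gamma$.

*Proof of Lemma 1:* Fano's inequality and $H(Y^n)\le nK$ give $H(W|Y^n)=o(n)$ and $H(Y^n|W)=o(n)$. Since $H(Y^n|W,S^n)$ is $K$ times the expected number of failures, that number is $o(n)$. So $Y^n$ and $G$ differ in $o(n)$ positions on average, and both $H(G|Y^n)$ and $H(Y^n|G)$ are $o(n)$. Consequently,

$$H(G)\ge nK-o(n),\qquad I(S^n;W,G)\le H(G|W)=o(n).\tag{9}$$

Marton's inequality [16] states that any law $P$ on $[k]^n$ can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{nD(P\|\text{uniform})/2}$. Fix such a coupling for each conditional law of $S^n$ given $(W,G)$.

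Draw $(W,G)$ from its true law, and independently draw i.i.d. uniform permutations $\pi_t$. For each $j$, generate $S^{(j)}$ from the uniform sequence $(\pi_t(j))_{t\le n}$ through the coupling for $(W,G)$, using fresh randomness. This gives (a).

By (9) and Jensen's inequality, $S^{(j)}$ differs from $(\pi_t(j))_{t\le n}$ in $o(n)$ positions on average. Hence

$$I(W,G;\Omega)\le\sum_jH(S^{(j)}|\pi)=o(n),$$

which together with (9) gives (b).

In run $j$, the symbols $Z_{1,t}$ and $Z_{2,t}$ are independent given $(S^{(j)},T_j)$. They therefore agree with conditional probability at most that of the most likely value of $Z_{1,t}$. Use this value as the guess. It differs from $f(A_t(S^{(j)}_t),B_t(S^{(j)}_t))$ with at most twice the probability of failure at time $t$. Since $S^{(j)}_t=\pi_t(j)$ except at $o(n)$ positions on average, (c) follows.

Let $P$ be the law of $(W,\Omega)$ and let $Q$ be the product of its two marginals, so that $D(P\|Q)=\gamma$. Under $Q$, the messages are independent given $(\Omega,T_j)$, by the rectangle property. This proves (d). ■

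*Part I, converse.* For a blind code, every $T_j$ equals the same $T$. List the $nk$ pairs of $G_1,\dots,G_k$ as $(A_i,B_i)$, and put $U_i=(\Omega,T,A^{i-1},B^{i-1})$. By (b),

$$nC\ge I(T;G|\Omega)\ge\sum_{i=1}^{nk}\big[\kappa-H(A_i,B_i|U_i)\big]-o(n).$$

Given $(\Omega,T)$, the $A$-letters are functions of $W_1$ and the $B$-letters are functions of $W_2$. The chain rule and (d) thus give $\sum_iI(A_i;B_i|U_i)\le\gamma$.

Choose $i$ uniformly, and regard the posterior of $(A_i,B_i)$ given $U_i$ as a random point of the probability simplex. Pass to a weakly convergent subsequence. The limit is concentrated on product distributions, and by (c) the function $f$ is constant on their supports. By (b) its mean is the uniform distribution. Its expected entropy is at least $\kappa-C/k$.

By Carathéodory's theorem, some finite mixture of such distributions has the same mean and the same expected entropy. That mixture is feasible in (2), so $C\ge k\,\mathrm{CI}(f)$.

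*Part II, converse.* The difficulty is that an encoder need not know its own data letters until the conference ends. So $T_1$ need not be a protocol on $G_1$. It nearly becomes one if we first reveal $T_2$, which tells each encoder its letters. However, $T_2$ may leak information about $G_1$. The next lemma shows that the code has already paid for this leak many times over.

*Lemma 2:* With $J=(\Omega,T_2)$ and $\lambda=(k-4)/2$,

$$nC\ge I(T_1;G_1|J)+\lambda\big[n\kappa-H(G_1|J)\big]-o(n).\tag{10}$$

*Proof of Lemma 2:* All quantities in this proof are conditioned on $\Omega$. By (b), $H(G_j)=n\kappa-o(n)$ and $\sum_jH(G_j)-H(G)=o(n)$. Put

$$w=H(T_1|G_1),\qquad \Delta=H(T_1)-I(T_1;G_1|T_2)=I(T_1;T_2)+H(T_1|G_1,T_2).$$

Let $\Lambda=\{2\}$ or $\{2,3\}$. By symmetry and the near independence of the blocks,

$$(k-|\Lambda|)\,I(G_1;T_\Lambda)\le I(G_{\Lambda^c};T_\Lambda|G_\Lambda)+o(n)\le H(T_\Lambda|G_\Lambda)+o(n)\le|\Lambda|\,w+o(n).\tag{11}$$

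Next, $w-H(T_1|G_1,T_2)=I(T_1;T_2|G_1)\le I(G_1,T_1;T_2)$, and the same holds with $T_3$ in place of $T_2$. Adding the two bounds and using symmetry,

$$\begin{aligned}2\big[w-H(T_1|G_1,T_2)\big]&\le I(G_1,T_1;T_2,T_3)+I(T_2;T_3)\\&\le I(G_1;T_2,T_3)+w+I(T_1;T_2).\end{aligned}$$

With (11) for $\Lambda=\{2,3\}$, this gives $w\le2\Delta+2w/(k-2)+o(n)$. With (11) for $\Lambda=\{2\}$, we conclude that

$$\Delta\ge\frac{k-4}{2(k-2)}\,w-o(n)\ge\lambda\,I(G_1;T_2)-o(n).$$

Since $nC\ge H(T_1)$, (10) follows. ■

We now pass to a single letter. The number $L$ of rounds may depend on $n$, and all estimates are uniform in $L$. The averaging over random sets of positions follows an idea from the direct product theorem of [17].

*Lemma 3:* For each code in the sequence there are random variables $(U,A,B,T)$ with the following properties:

- $A-U-B$, and the law of $(A,B)$ tends to the uniform law;
- given $U$, the variable $T$ is generated from $(A,B)$ by an $(L+1)$-message protocol;
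- $f(A,B)$ can be guessed from $(U,T)$ with error probability tending to zero.

Moreover,

$$I(T;A,B|U)+\lambda\big[\kappa-H(A,B|U)\big]\le C+o(1).\tag{12}$$

*Proof of Lemma 3:* Write $G_1=(A^n,B^n)$. Through run 2, $A^n$ is a function of $(W_1,J)$ and $B^n$ is a function of $(W_2,J)$. We use these functions to define $A^n$ and $B^n$ under $Q$ as well.

Regroup $T_1$ into alternating messages $M_1,\dots,M_{L+1}$, where $M_l$ contains its sender's symbols from rounds $l-1$ and $l$.

Let $E,F\subseteq[n]$. Fixing $(J,M^{l-1},A_E,B_F)$ confines $(W_1,W_2)$ to a product set whose first factor does not depend on $B_F$. So under $Q$, for odd $l$, the conditional law of $M_l$ does not depend on $B_F$. The chain rule for divergence then gives, under $P$,

$$\sum_{l\text{ odd}}I(M_l;B_F|J,A_E,M^{l-1})\le D(P\|Q)=\gamma .\tag{13}$$

The symmetric bound holds for even $l$.

Put $m=\lceil\sqrt{n(\gamma+1)}\rceil$, so that $m/n\to0$ and $\gamma/m\to0$. Consider the box of integer triples

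$$0\le g_0<n-2m,\qquad 0\le g_1,g_2<m .$$

For each triple, choose uniformly three disjoint sets of positions, of sizes $g_0,g_1,g_2$, and one further position $t$. Let $(A,B)=(A_t,B_t)$. Let $U$ consist of $J$, these choices, both letters on the first set, the $A$-letters on the second set and the $B$-letters on the third. Define

$$\alpha(g_0,g_1,g_2)=\sum_{l\text{ odd}}I(M_l;B|A,U,M^{l-1}),$$

and define $\beta$ symmetrically using even $l$.

Start with the $A$-letters known at $s+1$ random positions and the $B$-letters known at $g_2$ others. Reveal the $B$-letters at the $s+1$ positions one at a time, in random order. The chain rule and (13) give

$$\sum_{g=0}^{s}\alpha(g,s-g,g_2)\le\gamma .$$

At most $nm$ such lines cover the $(n-2m)m^2$ points of the box. Hence the average $\bar\alpha$ of $\alpha$ over the box tends to zero. So does $\bar\beta$.

For fixed $g_1,g_2$, the chain rule in $g_0$ also gives

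$$\begin{aligned}
\sum_{g_0}I(T_1;A,B|U)&\le I(T_1;G_1|J),\\
\sum_{g_0}\big[\kappa-H(A,B|U)\big]&\le n\kappa-H(G_1|J),\\
\sum_{g_0}I(A;B|U)&\le I(A^n;B^n|J)\le\gamma .
\end{aligned}$$

The second line uses that the $2m$ remaining positions have entropy at most $2m\kappa$. The third uses (d).

Now choose the triple uniformly, include it in $U$, and put $T=T_1$. Then (12) follows from (10), and $I(A;B|U)\to0$. The position $t$ is uniform, so (b) and (c) give the claims about the law of $(A,B)$ and about guessing $f$.

It remains to make the Markov conditions exact. Replace the joint law by

$$P'=P_UP_{A|U}P_{B|U}\prod_{l\text{ odd}}P_{M_l|A,U,M^{l-1}}\prod_{l\text{ even}}P_{M_l|B,U,M^{l-1}},$$

with kernels defined arbitrarily on null events. Then $D(P\|P')=I(A;B|U)+\bar\alpha+\bar\beta\to0$. By Pinsker's inequality, the total variation distance $\xi$ between the two laws tends to zero.

The two laws share a common component of weight $1-\xi$. Each conditional entropy of $(A,B)$ therefore changes by at most $\xi\kappa+h(\xi)$, whatever the alphabet of the conditioning variables. Thus all the asserted properties hold under $P'$. ■

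The last lemma removes the guessing errors and the variable $U$.

*Lemma 4:* The variables of Lemma 3 satisfy

$$\mathrm{IC}_{L+6}(f)\le I(T;A,B|U)+34\,d^2\log d\,\big[\kappa-H(A,B|U)\big]+o(1).\tag{14}$$

*Proof of Lemma 4:*

*Step 1: removing the errors.* Let $\theta>0$ tend to zero, with $\theta^3$ at least the guessing error probability. Given $(U,T)$, the letters $A$ and $B$ are independent. Call a letter *heavy* if its conditional probability exceeds $\theta$. If the value of $(U,T)$ has probability zero, no letter is heavy.

Append the following exchange. Encoder 1 says whether $A$ is heavy. Encoder 2 says "stop" if both letters are heavy and $f$ is constant on the product of the two heavy sets. Otherwise it announces $B$, and encoder 1 then announces $A$.

For each $u$, the result is a protocol $\Pi_u$ with at most $L+4$ messages that computes $f$ on all inputs. If $f$ is not constant on the product of the heavy sets, the conditional guessing error exceeds $\theta^2$. So the probability of not stopping is at most $2d\theta+\theta$. The added messages thus have conditional entropy $o(1)$. From now on $T$ includes them.

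*Step 2: removing $U$.* Write

$$P(a|u)=\frac{1+x_u(a)}d,\qquad P(b|u)=\frac{1+y_u(b)}d,\qquad r_u=\max_{a,b}\max\{|x_u(a)|,|y_u(b)|\},$$

and put $\eta=\mathbb E\,r_U^2$. Pinsker's inequality gives

$$\eta\le\tfrac12d^2\big[\kappa-H(A,B|U)\big].\tag{15}$$

Let $\delta$ be the largest of the numbers $|\mathbb E\,x_U(a)|$ and $|\mathbb E\,y_U(b)|$. It tends to zero, because the law of $(A,B)$ tends to the uniform law.

If $r_u\le1/3$, define the positive functions

$$\varphi_u(a)=1+2x_u(a)-r_u^2,\qquad\psi_u(b)=1+2y_u(b)-r_u^2 .$$

Otherwise put $\varphi_u=\psi_u=0$. Since $1+2r\le15r^2$ for $r>1/3$, both $\mathbb E\,\varphi_U(a)$ and $\mathbb E\,\psi_U(b)$ lie within $c=2\delta+15\eta$ of 1.

We build a protocol for uniform inputs. Encoder 1 announces a fair coin, which selects a speaker. If encoder 1 is selected, it announces $u$ with probability $P(u)\varphi_u(A)/(1+c)$. If encoder 2 is selected, it announces $u$ with probability $P(u)\psi_u(B)/(1+c)$. In both cases the encoders then run $\Pi_u$. With the remaining probability, which is at most $2c$, the speaker aborts and both inputs are announced.

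This protocol computes $f$ with at most $L+6$ messages. Its information cost has three parts.

First, aborted runs contribute at most $2c\kappa$.

Second, the announcement of $u$ reveals information. The joint probabilities of the inputs and this announcement, for the two speakers, are

$$\nu_u(a,b)=\frac{P(u)\varphi_u(a)}{2(1+c)d^2},\qquad\nu'_u(a,b)=\frac{P(u)\psi_u(b)}{2(1+c)d^2}.$$

For $r_u\le1/3$, each has mass at most $P(u)(1-r_u^2)/2$. After normalization, each has $\chi^2$-divergence at most $4r_u^2/(1-r_u^2)^2$ from the uniform law. These announcements therefore contribute at most $\frac92(\log e)\,\eta\le7\eta$.

Third, there is the cost of running $\Pi_u$. For a non-negative measure $\nu$ on $[d]^2$, let $\Phi_u(\nu)$ be its mass times the mutual information between the inputs and the transcript of $\Pi_u$ under the normalized $\nu$. Mutual information is concave in the input law. So $\Phi_u$ is concave, homogeneous and non-negative, and hence superadditive and monotone. Since $x_u(a)y_u(b)\ge-r_u^2$,

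$$\nu_u(a,b)+\nu'_u(a,b)\le P(u)\,\frac{(1+x_u(a))(1+y_u(b))}{d^2}=P(u,a,b).$$

It follows that $\sum_u[\Phi_u(\nu_u)+\Phi_u(\nu'_u)]\le I(T;A,B|U)$.

The total cost is at most $I(T;A,B|U)+(7+60\log d)\,\eta+8\delta\log d$. With (15), this proves (14). ■

If $k\ge70d^2\log d$, then $\lambda\ge34d^2\log d$. So (12) and (14) give $\mathrm{IC}_{L+6}(f)\le C+o(1)$. For fixed $L$, this is the lower bound on $\tau_L$. For $L$ depending on $n$, it gives $\mathrm{IC}(f)\le C$. This completes the proof of Theorem 2. ■

We close by evaluating the thresholds for the AND of two bits.

***Corollary 1 (The AND channel):*** Let $f(a,b)=a\wedge b$ and $k\ge280$, with non-causal CSI. Then

$$\tau^{\rm b}=k\Big(2-\tfrac34h(\tfrac13)\Big)\approx1.311\,k,\qquad\tau=1+\tfrac14\log e\approx1.361,\tag{16}$$

and $\tau_L>\tau$ for every $L$. In particular, for every $L$ there are link capacities at which a longer aware conference achieves a strictly larger sum capacity than any aware conference of $L$ rounds.

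***Proof of Corollary 1:***

In (2), each posterior is a product of Bernoulli laws with parameters $(p,q)$. With probability $1/4$ it has $p=q=1$, and otherwise $pq=0$. On the latter event its entropy is $h(p+q)$, and $p+q$ has conditional mean $2/3$. By concavity, $H(A,B|U)\le\frac34h(\frac13)$. Equality holds when $(\frac23,0)$ and $(0,\frac23)$ have equal weights. This gives $\tau^{\rm b}$.

For independent Bernoulli inputs, let $\rho(p,q)$ be the supremum of $H(A,B|T)$ over protocols that let both terminals compute AND. Ma and Ishwar [11] showed that $\rho$ is symmetric and concave in each argument, and that

$$\rho(p,q)=(1-p)h(q)-p\log q-p(1-q)\log e\qquad(p\le q).$$

Hence $\tau=\mathrm{IC}(f)=2-\rho(\frac12,\frac12)=1+\frac14\log e$.

For $p>q$, the second derivative of $\rho$ in $p$ is $(q-p)\log e/(p^2(1-p))<0$. Take a protocol attaining $\mathrm{IC}_{L+6}(f)$, and consider the first message after which the transcript depends on the inputs. By the symmetry of $\rho$, we may suppose that it changes the posterior to $(\tilde p,\frac12)$, where $\tilde p$ is non-constant with mean $\frac12$. Then $\tilde p>\frac12$ with positive probability, so

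$$H(A,B|T)\le\mathbb E\,\rho(\tilde p,\tfrac12)<\rho(\tfrac12,\tfrac12).$$

Therefore $\tau_L\ge\mathrm{IC}_{L+6}(f)>\tau$. The last assertion follows because $\tau_{L'}\to\tau$ as $L'\to\infty$, by (8). ■

At $k=280$, a blind conference needs about 367 bits per channel use, while an aware one needs about 1.361. Some lower bound on $k$ is necessary in Part II of Theorem 2. For $k=1$ the state is trivial, so Part I gives $\tau\approx1.311$, which is less than the information complexity of AND.

## IV. CONCLUSION

Letting a conference depend on a state that both encoders already know changes the MACCE. On function channels with non-causal CSI and sufficiently many states, the full-cooperation threshold falls from $k\,\mathrm{CI}(f)$ to exactly $\mathrm{IC}(f)$. For AND, no finite number of rounds reaches it. With non-causal CSI an aware link is never worth more than its capacity, while with causal CSI a one-bit link can be worth almost two bits. We have not determined the exact value of $\tau_L$, the aware threshold under causal CSI, or the capacity region below the threshold.

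## REFERENCES

[1] R. Khosravi-Farsani and F. Marvasti, "Multiple access channels with cooperative encoders and channel state information," arXiv:1009.6008, 2010.

[2] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[3] M. Wiese, H. Boche, I. Bjelaković, and V. Jungnickel, "The compound multiple access channel with partially cooperating encoders," arXiv:1005.0291.

[4] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," arXiv:1601.06113.

[5] M. Wigger, R. Timo, and S. Shamai, "Conferencing in Wyner's asymmetric interference network: Effect of number of rounds," arXiv:1603.05540.

[6] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, vol. 2, 1958.

[7] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

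[8] H. Permuter, S. Shamai, and A. Somekh-Baruch, "Message and state cooperation in multiple access channels," arXiv:1006.2022.

[9] P. Noorzad, M. Effros, and M. Langberg, "The benefit of encoder cooperation in the presence of state information," arXiv:1707.05869.

[10] N. Ma and P. Ishwar, "Some results on distributed source coding for interactive function computation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:0908.3512.

[12] M. Braverman and A. Rao, "Information equals amortized communication," in *Proc. FOCS*, 2011.

[13] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," in *Proc. STOC*, 2013.

[14] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Communications*, vol. 11, 2020.

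[15] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[17] M. Braverman, A. Rao, O. Weinstein, and A. Yehudayoff, "Direct products in communication complexity," in *Proc. FOCS*, 2013.

[18] T. Ho, M. Effros, and S. Jalali, "On equivalence between network topologies," in *Proc. Allerton Conf.*, 2010.

[19] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
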